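# When Is It Optimal to Join the Shortest Orbit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether join the shortest queue (JSQ) is the best way to route blocked jobs in a retrial system with $N$ identical orbits, exponential retrial times under the constant retrial policy, and a station that holds at most $K$ jobs. For $K=1$, JSQ minimizes the number of jobs in the system along coupled sample paths, for every $N$ and arbitrary arrival epochs and service times. With Poisson arrivals and exponential services, the same holds for $N=2$ and every $K$. In the remaining Markovian systems, $N\ge3$ and $K\ge2$, JSQ fails to minimize the stationary mean whenever the load is below $1-1/N$. This constant cannot be raised: at each fixed load in $(1-1/N,1)$, JSQ minimizes the stationary mean among stationary policies if retrials are slow enough.

## 1 Introduction

Consider a service station with room for $K$ jobs, backed by $N$ orbit queues of infinite capacity. A job that finds the station full must be sent to one of the orbits, and every nonempty orbit retries at rate $\alpha$. Dimitriou [1] introduced the JSQ rule for this choice and studied the stationary distribution for $N=2$, $K=1$. We ask whether JSQ is the right rule. Since the orbits are identical and memoryless, one expects that it always is. It is right for the model of [1], and it remains so if either $N$ or $K$ is increased. It can be wrong if both are.

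For identical exponential servers in parallel, the optimality of JSQ is due to Winston [3]; see also [4, 5]. Menich and Serfozo [6] extended it to certain dependent service rates, obtaining a majorization order between the queue length vectors. Whitt [7] gave counterexamples with non-exponential service times, and Hordijk and Koole [8] found that JSQ can fail at the first of two routing nodes in tandem. For retrial queues with one orbit, monotonicity and routing control were studied in [9, 10]. Stability and tail asymptotics of an asymmetric version of [1] are treated in [2], where it is also observed that the orbits behave like coupled processors. To our knowledge, the optimal choice of an orbit has not been studied.

**Fundamental contribution:** Let $\rho$ be the load defined in (2), which extends that of [1].

1. If $K=1$, JSQ is sample-path optimal for every $N$ and arbitrary arrival epochs and service times (Theorem 1). The classical majorization order between the queue length vectors is false here for $N\ge3$. Our proof instead compares two systems that are one service apart.
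2. If $N=2$, arrivals are Poisson and services are exponential, JSQ is sample-path optimal for every $K$ (Theorem 2).
3. In the Markovian model with $N\ge3$, $K\ge2$ and $\rho<1-1/N$, changing the JSQ decision in a single state strictly reduces the stationary mean number of jobs (Theorem 3).
4. In the Markovian model, for fixed $N$, $K$, service rates and $\rho\in(1-1/N,1)$, JSQ minimizes that mean among stationary policies for all small $\alpha$ (Theorem 4).

Thus, in the Markovian model, JSQ is optimal at every load below one if and only if $K=1$ or $N=2$. For $N\ge3$, $K\ge2$, we leave open the case $\rho=1-1/N$ and the case of higher loads with general $\alpha$. We do not identify the optimal policy where JSQ fails.

**Application oriented contribution:** In the relay networks that motivate [1], the orbits are relays and the station is the destination. With a bufferless destination and exponential retransmission times, choosing the least loaded relay is optimal whatever the traffic. With three relays and one buffer place, it can be better to pass over an empty relay.

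Section 2 defines the model and gives a stability condition, and Section 3 collects the comparison tools. Section 4 proves optimality and Section 5 proves its failure. Section 6 contains an example, and the Appendix proves Theorem 4.

## 2 Model description and stability condition

Jobs arrive in a Poisson stream of rate $\lambda>0$. With $j$ jobs in the station, services are completed at rate $\mu_j$, where $0=\mu_0<\mu_1\le\dots\le\mu_K$. This includes the M/M/c/K station. The station is *open* if $j<K$, and we put $\chi=1_{\{j<K\}}$. An arrival enters an open station, and otherwise is blocked and routed to an orbit.

Each of the $N\ge2$ orbits has an independent Poisson clock of rate $\alpha$. When the clock of a nonempty orbit rings and the station is open, one job moves from that orbit to the station. A *policy* routes the blocked jobs, using the past and possibly independent randomization.

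The state is $(x,j)$, where $x$ is the vector of orbit lengths. Write $|x|=\sum_i x_i$ and $L=|x|+j$, and let $b=b(x)$ be the number of nonempty orbits. JSQ maps $x$ to $Jx=x+e_i$, where $i$ is the lowest index of a shortest orbit. The law of $L$ does not depend on how ties are broken. The generator is $\mathcal A$ under JSQ and $\mathcal A^\pi$ under a stationary policy $\pi$.

Let $Q_\beta$ be the generator of the birth–death chain on $\{0,\dots,K\}$ with birth rate $\beta$ and death rates $\mu_j$, and let $p_\beta$ be its stationary law. Put

$$r(\beta)=\frac{\lambda p_\beta(K)}{1-p_\beta(K)},\qquad q_j=\frac{p_\beta(0)+\dots+p_\beta(j)}{p_\beta(j)},\qquad \Delta_j(\beta)=\frac{\lambda}{\mu_K}\frac{q_j}{q_{K-1}}\quad(j<K).\tag{1}$$

Thus $r(\beta)$ is the number of blocked arrivals per unit of open time when the station is fed at rate $\beta$. With $\beta_i=\lambda+i\alpha$, the load is

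$$\rho=\frac{r(\beta_N)}{N\alpha}.\tag{2}$$

For $N=2$ and $K=1$ this is $\lambda(\lambda+2\alpha)/(2\alpha\mu_1)$, as in [1]. Define $f_\beta$ by $f_\beta(K)=0$ and $f_\beta(j+1)-f_\beta(j)=\Delta_j(\beta)$. The convexity in the next lemma is known for M/M/c/K loss rates [11]; we include a proof.

**Lemma 1.**

(i) $Q_{\beta'}f_\beta\le r(\beta)\chi-\lambda(1-\chi)$ for $\beta'\le\beta$, with equality for $\beta'=\beta$.

(ii) $0<\Delta_j(\beta)\le\lambda/\mu_K$, and $f_\beta(j)$ is nonincreasing in $\beta$.

(iii) $0<r'\le\lambda/\mu_K$, and $r$ is strictly convex if $K\ge2$.

*Proof.* Detailed balance gives $\beta q_j=\beta+\mu_jq_{j-1}$ and $r(\beta)=\lambda\beta/(\mu_Kq_{K-1})$. This yields the equality in (i). The inequality holds because $f_\beta$ increases in $j$.

The ratios $u_j=q_j/q_{j-1}$ satisfy $u_1=1+\mu_1/\beta$ and $u_{j+1}=1+(\mu_{j+1}-\mu_j/u_j)/\beta$. By induction, each exceeds $1$ and decreases in $\beta$. Hence $\Delta_j(\beta)$ is strictly increasing in $j$ and nondecreasing in $\beta$, which gives (ii).

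Let $\hat p_\beta$ be $p_\beta$ conditioned on $j<K$. Averaging the equality in (i) over $p_{\beta'}$ gives

$$r(\beta')-r(\beta)=(\beta'-\beta)\sum_{j<K}\hat p_{\beta'}(j)\Delta_j(\beta).$$

So $r'(\beta)=\sum_{j<K}\hat p_\beta(j)\Delta_j(\beta)$. For $K\ge2$, the law $\hat p_\beta$ is strictly stochastically increasing in $\beta$, and (iii) follows. ∎

The condition $\rho<1$ is equivalent to $\lambda<\beta_N(1-p_{\beta_N}(K))$, and the right side is at most $\mu_K$. So $\rho<1$ implies $\lambda<\mu_K$ and $-K\le f_\beta\le0$.

We also need the *saturated system*, in which orbit $N$ never runs out of jobs and blocked jobs are routed to the other $N-1$ orbits. Its state records only those orbits and $j$. In either system, let $\tau$ be the hitting time of the empty state, and let $\|\cdot\|$ be the Euclidean norm.

**Proposition 1.** Let $n=N$ for the original system and $n=N-1$ for the saturated one, and suppose $\rho<n/N$. There is a function $W$ such that

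$$\big|W-\|x\|\big|\le C,\qquad \mathcal AW\le-c\min(\alpha,\lambda)\quad\text{for }\|x\|\ge R_0,\tag{3}$$

where $c,C,R_0>0$ depend only on $N,K,\rho$. Consequently JSQ is positive recurrent, each moment of $L(t)$ is bounded in $t$, and $\mathbb E_{x,j}\tau=O(1+|x|)$. These consequences persist if the routing is changed in one state.

*Proof.* Choose $\kappa\in(1/n,1/(N\rho))$. Put $\theta(x)=|x|/\|x\|\in[1,\sqrt n]$, with $\theta(0)=1$, and

$$W=\|x\|+\kappa\,\theta(x)f_{\beta_N}(j).$$

A step $\pm e_i$ changes $\|x\|$ by $\pm x_i/\|x\|+O(1/\|x\|)$ and changes $\theta$ by $O(1/\|x\|)$. Using $\min_i x_i\le|x|/n$ and Lemma 1(i), we get

$$\mathcal AW\le\begin{cases}\lambda\,[\theta(1/n-\kappa)+O(1/\|x\|)],&j=K,\\ \alpha\,[\theta(\kappa N\rho-1)+O(1/\|x\|)],&j<K.\end{cases}$$

This proves (3). The empty state is accessible from every state, and the rates and the jumps of $W$ are bounded. The consequences follow from Foster's criterion, applied to $W$ and to $e^{\eta W}$ for small $\eta>0$. ∎

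For $\rho<1$, let $g$ be the stationary mean of $L$ under JSQ. We call JSQ *average optimal* if no stationary policy has a stationary law with a smaller mean of $L$.

## 3 Preliminary results

Write $x\prec y$ if $|x|=|y|$ and, for each $k$, the $k$ largest coordinates of $x$ sum to at most those of $y$.

**Lemma 2.**

(i) If $x\prec y$, then $Jx\prec y+e_i$ for every $i$. In particular $Jx\prec Jy$, and $J(x-e_i)\prec x$ when $x_i>0$.

(ii) If $x\prec y$ are in decreasing order and $y_k>0$, then $x_k>0$ and $x-e_k\prec y-e_k$.

(iii) If $x_k>0$, then either $J^\nu(x-e_k)=J^\nu x-e_k$, or $\nu\ge1$ and $J^\nu(x-e_k)=J^{\nu-1}x$.

(iv) Let $x_i,x_k>0$, $z=J^\nu(x-e_i)$ and $z'=J^\nu(x-e_k)$. Then either $z\prec z'$, or $z-e_k=z'-e_l\ge0$ for some $l$.

*Proof.* The Fulkerson–Ryser lemma [12, Section 5.D] states that if integer vectors $x\prec y$ are in decreasing order and $k\le l$, then $x-e_k\prec y-e_l$. Applied to $-x,-y$, it gives (i). Applied to $x,y$, it gives (ii), where $x_k>0$ because $\sum_{l\ge k}x_l\ge\sum_{l\ge k}y_l$.

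In state $x-e_k$, JSQ chooses either orbit $k$ or the orbit it chooses in state $x$. Hence $J(x-e_k)\in\{x,Jx-e_k\}$, and (iii) follows by induction.

For (iv), if $z'=J^{\nu-1}x$, then $z\prec z'$ by (i). Otherwise $z'=J^\nu x-e_k$, while $z=J^\nu x-e_l$ for some $l$ by (iii). If $l=k$ then $z=z'$, and if $l\ne k$ the second alternative holds. ∎

Generate service completions by thinning a Poisson process of rate $\mu_K$. Run two JSQ systems with the same arrivals, clocks and thinning variables.

**Lemma 3.** Suppose one system starts with one extra job. Then it has exactly one extra job, in an orbit or in the station, until the two systems merge. The extra job can leave the orbits only when the clock of an orbit that is empty in the smaller system rings. It can disappear only from the station.

*Proof.* Suppose the extra job is in an orbit. A blocked arrival keeps it in the orbits, by Lemma 2(iii). The only event that moves it to the station is a successful ring of an orbit in which it is alone.

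Suppose it is in the station. It disappears at rate $\mu_{j+1}-\mu_j$, where $j$ refers to the smaller system. It moves to an orbit when the smaller system admits a job and the larger one is full. All other events act equally on both systems. ∎

For $\rho<1$, define the relative value function of JSQ,

$$h(x,j)=\int_0^\infty\big[\mathbb E_{x,j}L(t)-\mathbb E_{0,0}L(t)\big]\,dt .$$

It is symmetric in $x$. By Lemma 3, adding a job increases $h$ by the mean lifetime of the extra job, which is at most the mean of $\tau$ in the larger system. So the increments of $h$ are $O(1+L)$, and $h=O((1+L)^2)$. The backward equation gives

$$\mathcal Ah=g-L.\tag{4}$$

**Lemma 4.** Let $\rho<1$. JSQ is average optimal if and only if

$$h(Jx,K)\le h(x+e_i,K)\quad\text{for all }x,i.\tag{5}$$

If (5) fails at $(x,i)$, then routing to orbit $i$ in state $(x,K)$ alone strictly reduces the stationary mean.

*Proof.* Let a stationary policy $\pi$ have a stationary law with finite mean $g^\pi$. The stationary mean of $\mathcal A^\pi h$ is zero, as one sees by truncating $h$ and using dominated convergence. By (4), $g^\pi-g$ is therefore the stationary mean of $(\mathcal A^\pi-\mathcal A)h$. This is nonnegative under (5).

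If (5) fails, the modified policy has a finite mean by Proposition 1. It gives $(x,K)$ positive probability, since every state is accessible from the empty state under JSQ, and a shortest path to $(x,K)$ does not use the modified transition. Hence $g^\pi<g$. ∎

We shall use the following theorem of Kamae, Krengel and O'Brien [13]. If $\mathbb EF(X_1,\dots,X_M)\le\mathbb EF(Y_1,\dots,Y_M)$ for all $M$ and all bounded increasing measurable $F$, then the two real sequences can be coupled so that $X_m\le Y_m$ for all $m$.

## 4 Optimality of the shortest orbit

Both proofs propagate inequalities for value functions by backward induction, a standard method; see [14]. The main task is to find a set of inequalities that is preserved.

### 4.1 A station with one place

Let $K=1$, and drop the Markovian assumptions on the input. Fix any strictly increasing sequence of positive arrival epochs tending to infinity. Let the $m$th admitted job have a fixed service time $\sigma_m>0$. An arrival at the instant of a completion is blocked. Policies may know the whole input in advance, but not the future of the clocks.

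**Theorem 1.** Let $K=1$ and let $N$ be arbitrary. Start with an idle server and any orbit vector. JSQ and any other policy $\pi$ can be coupled so that, for every $m$, the $m$th service starts no later under JSQ. In particular, $L^{\rm JSQ}(t)\le L^\pi(t)$ for all $t$.

By conditioning, this covers any random input independent of the clocks. An example is the M/G/1 station in which the router does not observe the service requirements.

*Proof.* Fix $M$ and a bounded increasing function $F$ of the first $M$ admission epochs. Let $A(s,t]$ count the arrivals in $(s,t]$. Under JSQ, given the list $\mathbf t$ of the first $m$ admission epochs, define:

- $V_m(x,t;\mathbf t)$, the mean of $F$ if the server is idle at time $t$ and the orbit vector is $x$;
- $U_{m+1}(x,t;\mathbf t)$, the mean of $F$ if admission $m+1$ occurs at time $t$ and leaves the orbit vector $x$.

Formally, $V_M=F(\mathbf t)$ and, for $m<M$,

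$$U_{m+1}(x,t;\mathbf t)=V_{m+1}\big(J^{A(t,t+\sigma_{m+1}]}x,\ t+\sigma_{m+1};\ \mathbf t,t\big).\tag{6}$$

For $m<M$, the function $V_m(x,\cdot)$ is right-continuous, is absolutely continuous between arrivals, and satisfies

$$-\partial_tV_m(x,t)=\alpha\sum_{k:x_k>0}\big[U_{m+1}(x-e_k,t)-V_m(x,t)\big]\ \text{ a.e.},\qquad V_m(x,a-)=U_{m+1}(x,a)\tag{7}$$

at each arrival epoch $a$. These functions are symmetric in $x$ and increasing in the entries of $\mathbf t$, which we suppress where possible.

We use a comparison principle. Let $a$ be the first arrival epoch after $t$. Let $\phi$ be right-continuous and piecewise absolutely continuous on $[t,a)$, with only upward jumps. If

$$-\phi'(s)\le\alpha\sum_{k:x_k>0}\big[U_{m+1}(x-e_k,s)-\phi(s)\big]\ \text{ a.e.},\qquad \phi(a-)\le U_{m+1}(x,a),\tag{8}$$

then $\phi(t)\le V_m(x,t)$. Indeed, $e^{-\alpha b(x)s}[\phi(s)-V_m(x,s)]$ is nondecreasing and has a nonpositive limit at $a$.

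We prove two statements together:

- $(S_m)$: $V_m(x,t)\le V_m(y,t)$ whenever $x\prec y$.
- $(P_m)$: $U_{m+1}(x-e_i,t)\le V_m(x,t)$ whenever $x_i>0$.

The second says that an immediate admission from *any* orbit is at least as good as waiting. Both $(S_M)$ and $(P_{M-1})$ are immediate.

*a) $(S_{m+1})$ and $(P_m)$ imply $(S_m)$.* By (6) and Lemma 2(i), $U_{m+1}$ respects $\prec$. Put $x\prec y$ in decreasing order. In (7) for $x$, the terms with $y_k=0$ are nonpositive by $(P_m)$. In the other terms, $U_{m+1}(x-e_k,s)\le U_{m+1}(y-e_k,s)$ by Lemma 2(ii). Thus $\phi=V_m(x,\cdot)$ satisfies (8) for $y$.

*b) $(S_{m+1})$ and $(P_{m+1})$ imply $(P_m)$, for $m\le M-2$.* Fix $x,i,t$ and write $\sigma=\sigma_{m+1}$. For $s\in[t,a]$, put

$$\nu(s)=A(t,s+\sigma],\qquad z(s)=J^{\nu(s)}(x-e_i),\qquad \phi(s)=V_{m+1}\big(z(s),s+\sigma;\mathbf t,t\big).$$

Then $\phi(t)=U_{m+1}(x-e_i,t)$, so it suffices to verify (8). Below, $V_{m+1}$ and $U_{m+2}$ carry the list $(\mathbf t,t)$.

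If $s+\sigma$ is an arrival epoch, then (7) and $(P_{m+1})$ give

$$\phi(s-)=U_{m+2}\big(z(s-),s+\sigma\big)\le V_{m+1}\big(Jz(s-),s+\sigma\big)=\phi(s).$$

So all jumps are upward. Between jumps, $-\phi'=\alpha\sum_k\gamma_k$, where

$$\gamma_k=1_{\{z_k>0\}}\big[U_{m+2}(z-e_k,s+\sigma)-\phi(s)\big]\le0$$

by $(P_{m+1})$.

Let $s<a$, $x_k>0$ and $z'=J^{\nu(s)}(x-e_k)$. There is no arrival in $(t,s]$. Hence (6) and monotonicity in the list give

$$U_{m+1}(x-e_k,s)\ge V_{m+1}(z',s+\sigma).$$

Now apply Lemma 2(iv). If $z\prec z'$, the right side is at least $\phi(s)$, by $(S_{m+1})$. If $z-e_k=z'-e_l\ge0$, it is at least $U_{m+2}(z-e_k,s+\sigma)$, by $(P_{m+1})$. In both cases

$$U_{m+1}(x-e_k,s)-\phi(s)\ge\gamma_k.$$

Summing over $k$ with $x_k>0$, and using $\gamma_k\le0$ for the other $k$, gives the first part of (8).

Finally, $\nu(a)=1+A(a,a+\sigma]$, so $z(a)\prec J^{A(a,a+\sigma]}x$ by Lemma 2(i). By $(S_{m+1})$, (6) and monotonicity in the list, $\phi(a-)\le\phi(a)\le U_{m+1}(x,a)$. This completes the induction.

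Under any policy, $\nu$ arrivals during a service turn $x$ into a vector $y\succ J^\nu x$. No decisions are made while the server is idle. Backward induction with $(S_m)$ therefore shows that the conditional mean of $F$ under $\pi$ at the $m$th admission is at least $U_m$. So JSQ minimizes $\mathbb EF$, and [13] provides the coupling. ∎

For $N\ge3$, JSQ need not minimize the longest orbit. Let a job be blocked at $x=(3,1,0)$, and suppose no further job arrives for a long time. JSQ produces $(3,1,1)$, while another choice produces $(3,2,0)$. The next admission comes from the longest orbit with probability close to $1/3$ in the first case and $1/2$ in the second. If the next service is long, the longest orbit during it is stochastically larger under JSQ.

### 4.2 Two orbits

We return to the Markovian model of Section 2.

**Theorem 2.** Let $N=2$ and let $K$ be arbitrary. From any initial state, JSQ and any other policy $\pi$ can be coupled so that $L^{\rm JSQ}(t)\le L^\pi(t)$ for all $t$.

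*Proof.* Scale time so that $\lambda+2\alpha+\mu_K=1$, uniformize, and condition on the event epochs. The transition operator of JSQ is $\lambda P_a+\alpha P_r+P_s$, where

$$\begin{aligned}
P_av(x,j)&=v(x,j+1)\ \ (j<K),\qquad P_av(x,K)=v(Jx,K),\\
P_rv(x,j)&=2v(x,j)+\chi\sum_{k:x_k>0}\big[v(x-e_k,j+1)-v(x,j)\big],\\
P_sv(x,j)&=\mu_jv(x,j-1)+(\mu_K-\mu_j)v(x,j).
\end{aligned}$$

Let $F$ be a bounded increasing function of $(L_0,\dots,L_M)$. Let $v_m(x,j)$ be its mean under JSQ, given the state at step $m$ and the values $L_0,\dots,L_{m-1}$. By Lemma 3, $v_m$ increases in $j$. We show by backward induction that $v=v_m$ satisfies:

- (S) $v(x,j)\le v(y,j)$ for $x\prec y$.
- (R) $b(x)^{-1}\sum_{k:x_k>0}v(x-e_k,j+1)\le v(x,j)$ for $x\ne0$ and $j<K$.

The states compared have the same $L$. Hence both properties hold at $m=M$, and in the induction step the same value of $L_m$ is recorded on both sides. It suffices to check each operator, for a function $v$ that increases in $j$ and satisfies (S) and (R).

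*Property (S).* It is clear for $P_s$, and it follows from Lemma 2(i) for $P_a$. For $P_r$, order the coordinates decreasingly and compare the two clocks separately, using Lemma 2(ii). The only remaining case is $x_2>0=y_2$ with $j<K$. There $x-e_2\prec y-e_1$, and (R) at $y$ gives

$$v(x-e_2,j+1)\le v(y-e_1,j+1)\le v(y,j).$$

*Property (R).* For $P_a$, it follows from (R) if $j+1<K$. If $j+1=K$, it follows from (S) and $J(x-e_k)\prec x$.

For $P_s$, monotonicity in $j$ gives

$$P_sv(x-e_k,j+1)\le\mu_jv(x-e_k,j)+(\mu_K-\mu_j)v(x-e_k,j+1).$$

Average over $k$ and apply (R).

For $P_r$, let $\bar v$ be the left side of (R). Since (R) implies $P_rv\le2v$, the average of $P_rv(x-e_k,j+1)$ over the nonempty orbits is at most

$$2\bar v\le b(x)\bar v+(2-b(x))v(x,j)=P_rv(x,j).$$

By (S) and Lemma 2(i), JSQ attains the minimum in the dynamic programming equation at every step. So it minimizes $\mathbb EF$, and [13] applies. ∎

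## 5 Failure of optimality

Throughout Steps 1–3, let $N\ge3$, $K\ge2$, $\rho<1-1/N$ and $n=N-1$.

The idea is as follows. A very long orbit drains at rate $\alpha$ per unit of open time. By Lemma 1(iii), the blocking rate is strictly convex in the number of active orbits, so it pays to keep that number steady. JSQ, which activates an empty orbit at every opportunity, does not do this.

### 5.1 Step 1: Passage to the saturated system

We denote states of the saturated system by $(y,j)$, with $y\in\mathbb N^n$, and write $b=b(y)$.

**Lemma 5.** Suppose (5) holds. Then there are a constant $\bar b$ and a function $G_0(y,j)$ with bounded increments such that, in the saturated system,

$$\mathcal A^\pi G_0\ge(\bar b-b)\chi$$

for every routing rule $\pi$, with equality under JSQ.

*Proof.* Put $h_M(y,j)=h((y,M),j)$. Let $\operatorname{Lim}$ be a Banach limit in $M$, that is, a positive, shift-invariant linear extension of the ordinary limit to bounded sequences. Since the increments of $h$ are $O(1+L)$, we may define

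$$H(y,j)=\operatorname{Lim}\frac{h_M(y,j)-h_M(0,0)}M,\qquad \gamma=\alpha\operatorname{Lim}\frac{h_M(0,0)-h_{M-1}(0,0)}M.$$

The function $H$ has bounded increments. Shift invariance gives

$$\operatorname{Lim}\frac{h_{M-1}(y,j)-h_M(0,0)}M=H(y,j)-\frac\gamma\alpha.$$

For $M>\max_iy_i$, JSQ does not route to orbit $N$. Divide (4) and (5) at $x=(y,M)$ by $M$, and apply $\operatorname{Lim}$. In the saturated system we obtain $\mathcal A^\pi H\ge\gamma\chi-1$, with equality under JSQ.

Under every routing rule, $\mathcal A^\pi|y|=\lambda(1-\chi)-\alpha b\chi$. So we can take $G_0=(\lambda H+|y|)/\alpha$ and $\bar b=\lambda(\gamma-1)/\alpha$. ∎

### 5.2 Step 2: The convexity gap

For $0\le b\le n$, put

$$d(b)=r(\beta_{b+1})-\alpha b.$$

This is the drift of $|y|$ per unit of open time if $b$ is held fixed. By Lemma 1(iii) and $\lambda<\mu_K$, the function $d$ is strictly convex and strictly decreasing. Also $d(n)=\alpha(N\rho-n)<0$.

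**Lemma 6.** Under every routing rule, $\Lambda(y,j)=|y|+f_{\beta_{b(y)+1}}(j)$ satisfies $\mathcal A^\pi\Lambda\ge d(b)\chi$.

*Proof.* At $j=K$, an arrival increases $\Lambda$ by exactly $1$, because $f_\beta(K)=0$ for every $\beta$. Service completions contribute $-\lambda$, so the drift is zero.

At $j<K$, Lemma 1(i) gives drift $d(b)$ if changes of $b$ are ignored. Here $b$ can only decrease, and by Lemma 1(ii) this cannot lower the second term of $\Lambda$. ∎

Let $\ell$ be the affine function that agrees with $d$ at $n-1$ and $n$. Then $\ell\le d$ on $\{0,\dots,n\}$, and $\ell(0)<d(0)$ because $n\ge2$.

Assume (5), and put $G=(d(n-1)-d(n))G_0$ and $\varepsilon=-\ell(\bar b)$. Lemma 5 becomes

$$\mathcal A^\pi G\ge(\ell(b)+\varepsilon)\chi,\qquad\text{with equality under JSQ.}\tag{9}$$

By Proposition 1, the saturated system under JSQ has a stationary law, and this law gives positive mass to the empty state. Functions with bounded increments have zero mean drift under it. Thus (9) and Lemma 6 give

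$$\varepsilon\,\mathbb E\chi=-\mathbb E[\ell(b)\chi]>-\mathbb E[d(b)\chi]\ge0.$$

Hence $\varepsilon>0$. The same two results also give, under JSQ,

$$\mathcal A(G-\Lambda)\le\varepsilon\chi.\tag{10}$$

### 5.3 Step 3: Draining the orbits

Let $T_u$ be the time at which the cumulative open time reaches $u$, and let $y(u)$ be the orbit vector at $T_u$. At most $1+\beta_Nu$ closed periods begin by $T_u$ on average, so $\mathbb ET_u=O(1+u)$. Dynkin's formula therefore applies at $T_u$ to functions with bounded increments.

For $m\in\{n-1,n\}$, let $\pi_m$ be JSQ restricted to the orbits $1,\dots,m$.

**Lemma 7.** Use $\pi_m$, starting with $y_i(0)=0$ for $i>m$. There is a random variable $\xi$, with $\mathbb E\xi=O(\sqrt{1+u})$ uniformly in the initial state, such that

$$y_i(u)\le\max\Big\{y_i(0)-\alpha u,\ \min_{l\le m}y_l(u)\Big\}+\xi,\tag{11}$$

$$|y(u)|\le\max\Big\{|y(0)|+d(m)u,\ \sum_i\big(y_i(0)-\alpha u\big)^+\Big\}+\xi.\tag{12}$$

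*Proof.* Count only rings that occur while the station is open. The station is fed at rate at most $\beta_{m+1}$. By Lemma 1(i), the number of blocked jobs, plus $f_{\beta_{m+1}}(j)$, minus $r(\beta_{m+1})$ times the open time, is a supermartingale with bounded jumps and rates.

Doob's inequality gives a variable $\xi_0\ge1$, of mean $O(\sqrt{1+u})$, with the following property. In every subinterval of $[0,T_u]$ containing $v$ units of open time:

- each clock rings a number of times within $\xi_0$ of $\alpha v$;
- at most $r(\beta_{m+1})v+\xi_0$ jobs are blocked.

If orbit $i$ receives no job, then $y_i(u)\le(y_i(0)-\alpha u)^++\xi_0$. Otherwise, just after it last receives one, $y_i\le y_l+1$ for all $l\le m$. From then on, the ring counts of $i$ and $l$ differ by at most $2\xi_0$. Hence $y_i(u)\le y_l(u)+1+2\xi_0$. This proves (11), and the argument applies at every earlier instant too.

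Let $v$ be the open time at the last instant before $T_u$ at which one of the first $m$ orbits is empty, with $v=0$ if there is none. By (11), the total content at that instant is at most $\sum_i(y_i(0)-\alpha v)^++O(\xi_0)$. Afterwards every ring of these $m$ orbits removes a job. So

$$|y(u)|\le\sum_i\big(y_i(0)-\alpha v\big)^++d(m)(u-v)+O(\xi_0).$$

The main term is convex in $v$, so it is largest at $v=0$ or $v=u$. This proves (12). ∎

We now derive a contradiction from (5). Put $k=n-1\ge1$ and let $R\to\infty$. Under $\pi_k$, with orbit $n$ initially empty, we have $b\le k$ and hence $\ell(b)\ge d(k)$. Under any rule, $\ell(b)\ge d(n)$. Recall that $G$ and $\Lambda$ are $O(1+|y|)$.

**Step 3a) The case $d(k)<0$.** Start from $y=(R,\dots,R,0)$ and $j=0$, and let $G_R$ be the value of $G$ there. Put

$$u_1=\frac{kR}{|d(k)|},\qquad u_2=\max\Big\{\frac R\alpha,\ \frac{kR}{|d(n)|}\Big\}.$$

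Since $|d(k)|<k\alpha$ and $|d(k)|<|d(n)|$, the difference $u_1-u_2$ is a positive multiple of $R$.

Under $\pi_k$, (12) gives $\mathbb E|y(u_1)|=o(R)$. By (9) and Dynkin's formula,

$$G_R\le-(d(k)+\varepsilon)u_1+o(R)=kR-\varepsilon u_1+o(R).$$

Under JSQ, (12) gives $\mathbb E|y(u_2)|=o(R)$. By (10),

$$G_R\ge kR-\varepsilon u_2-o(R).$$

These bounds contradict $\varepsilon>0$.

**Step 3b) The case $d(k)\ge0$.** Start from the empty state. Use $\pi_k$ for $R$ units of open time, and then JSQ for $u=Rd(k)/|d(n)|$ further units.

By Lemma 7, after the first phase $|y|\le d(k)R$ and $y_i\le d(k)R/k$ for all $i$, up to errors of mean $o(R)$. Since $r$ increases, $|d(n)|\le\alpha-d(k)\le\alpha$, and so $\alpha u\ge d(k)R$. By (12), the final content therefore has mean $o(R)$. Now (9) gives

$$o(R)\ge(d(k)+\varepsilon)R+(d(n)+\varepsilon)u\ge\varepsilon R,$$

again a contradiction.

Thus (5) fails, and Lemma 4 gives the following result.

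**Theorem 3.** In the Markovian model, let $N\ge3$, $K\ge2$ and $\rho<1-1/N$. There is a state in which sending the blocked job to an orbit that is not shortest, while using JSQ in all other states, strictly reduces the stationary mean number of jobs.

The constant $1-1/N$ cannot be replaced by a larger one.

**Theorem 4.** In the Markovian model, fix $N$, $K$, the rates $\mu_j$ and $\rho\in(1-1/N,1)$. For each $\alpha>0$, let $\lambda$ be the arrival rate that gives load $\rho$. Then JSQ is average optimal for all sufficiently small $\alpha$.

*Proof.* See the Appendix. ∎

## 6 Numerical example

The mechanism behind Theorem 3 is visible in an exact calculation without arrivals. Take $N=3$, $K=2$ and $\mu_1=\mu_2=\alpha=1$. Let $I(x)$ be the mean idle time of the server until the system clears, starting with a full station.

With $b$ active orbits, the mean idle time before the next admission is $1/(b(b+1))$. Therefore $I(0)=0$ and

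$$I(x)=\frac1{b(b+1)}+\frac1b\sum_{k:x_k>0}I(x-e_k).$$

Solving this recursion gives $I(a,0,0)=a/2$, $I(a,1,0)=\frac a2-\frac16+\frac23\,2^{-a}$, and

$$I(a,2,0)=\frac a2-\frac13+\frac{a+4}3\,2^{-a},\qquad I(a,1,1)=\frac a2-\frac7{24}+\frac43\,2^{-a}-\frac38\,3^{-a}.$$

Suppose a last job is blocked at $(a,1,0)$. Table 1 compares JSQ with sending this job to the second orbit.

**Table 1.** Excess mean clearing time under JSQ.

| $a$ | 2 | 4 | 5 | 6 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| $I(a,1,1)-I(a,2,0)$ | −0.1667 | −0.0463 | −0.0120 | 0.0099 | 0.0312 | 0.0417 |

For $a\ge6$, the system clears sooner on average if the empty orbit is left empty.

## Appendix: Proof of Theorem 4

The load is continuous and increasing in $\lambda$, with range $(0,\infty)$, so $\lambda$ is well defined. Let $\alpha\to0$. Since $\lambda<\mu_K$, (2) gives $\lambda\beta_N^K\asymp\alpha$. It follows that

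$$\beta_N\to0,\qquad \lambda/\alpha\to\infty,\qquad \lambda^{K+1}\asymp\alpha.$$

Below, $c$ and $C$ are positive constants independent of the state and of small $\alpha$, and $f=f_{\beta_N}$.

**Lemma 8.** $\mathbb E_{x,j}\tau\le C(1+|x|)/\alpha$.

*Proof.* By (3), the set $B=\{\|x\|<R_0\}$ is reached in mean time at most $C(1+|x|)/\alpha$. We show that from $B$, with probability at least $c$, the system empties within time $C/\alpha$ and without blocking a job. The lemma then follows by repeated trials, each stopped at the first blocking or after time $C/\alpha$.

Let $t_0=1/(4N\alpha)$, and consider the station fed by the external arrivals only. By Lemma 1, the mean number of jobs blocked in $[0,t_0]$ is at most

$$r(\beta_N)t_0+K\lambda/\mu_K\le1/3.$$

The mean fraction of this interval during which the station is closed is therefore at most $1/(3\lambda t_0)$, which tends to $0$.

Independently, with probability $e^{-1/4}/(4N)$, there is exactly one ring in $[0,t_0]$ and it belongs to a given nonempty orbit. Its epoch is then uniform. With conditional probability at least $1/2$, it finds the station open and no job has been blocked before it. In that case $|x|$ drops by one.

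A bounded number of such steps empties the orbits. With probability at least $c$, the station then empties within one time unit and before the next arrival. ∎

**Lemma 9.** $h(x+e_i,j)-h(x,j)\ge c(1+|x|)/\alpha$.

*Proof.* By Lemma 3, the extra job survives until the clock of an empty orbit of the smaller system rings. We follow that system.

Choose $\kappa\in(1/(N\rho),1/(N-1))$, which is possible because $\rho>1-1/N$. Suppose first that every orbit holds at least $m_0$ jobs, and that orbit $1$ is a longest one, with $M$ jobs. Let $\zeta$ be the first time at which orbit $1$ is a shortest orbit or some orbit is empty. Put

$$\Phi=\sum_{l\ge2}e^{-\eta x_l},\qquad Z=\Phi\cdot(1-\eta\kappa f(j)).$$

Before $\zeta$, the station is fed at rate $\beta_N$ and orbit $1$ receives no jobs. By Lemma 1(i),

$$\mathcal AZ\le\begin{cases}\lambda\Phi\,\big[\eta\kappa-(1-e^{-\eta})/(N-1)\big],&j=K,\\ \alpha\Phi\,\big[(e^\eta-1)(1+\eta\kappa K)-\eta\kappa N\rho\big],&j<K.\end{cases}$$

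Fix $\eta>0$ so small that both brackets are negative. Then fix $m_0$ so large that $Z(0)\le1/2$.

If an orbit is empty at time $\zeta$, it is not orbit $1$, and so $Z(\zeta)\ge1$. By the supermartingale inequality, this has probability at most $1/2$. On the complementary event, every orbit at time $\zeta$ is at least as long as orbit $1$. No orbit can then be empty until $M$ rings have occurred in total since time $0$.

By Markov's inequality, $M$ rings occur within time $M/(4N\alpha)$ with probability at most $1/4$. So with probability at least $1/4$, no orbit is empty during that time.

Now take a general initial state. A unit interval containing at least $K+1$ arrivals and no potential service completion forces a blocking, and it has probability at least $c\lambda^{K+1}\ge c\alpha$. Split $[0,1/\alpha]$ into $Nm_0$ equal parts. With probability at least $c$, each part contains such an interval and no clock rings in $[0,1/\alpha]$.

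On this event the extra job is still in an orbit at time $1/\alpha$. Every orbit then holds at least $m_0$ jobs, and the longest holds at least $|x|/N$. Combining this with the previous estimate proves the lemma. ∎

We now compare an extra job in the station with an extra job in an orbit. In the absence of arrivals and rings, the station empties in mean time at most $K/\mu_1$, and an extra job in it disappears. An arrival or ring intervenes with probability at most $\beta_NK/\mu_1$. In that case Lemma 8 bounds the remaining lifetime. Thus, for $j<K$,

$$h(z,j+1)-h(z,j)\le K/\mu_1+C\beta_N(1+|z|)/\alpha.$$

For small $\alpha$, this is below the bound of Lemma 9, uniformly in $z$. Hence

$$h(x-e_i,j+1)\le h(x,j)\qquad\text{whenever }x_i>0,\ j<K.\tag{13}$$

Finally, let $x\prec y$. Run two JSQ systems from $(x,j)$ and $(y,j)$, with common arrivals and completions, and with common clocks attached to the ranks of the orbits. Let the first system ignore a ring whenever the orbit of that rank in the second system is empty. By Lemma 2(i) and (ii), the two systems keep the same $j$ and $L$, and their orbit vectors stay ordered by $\prec$.

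By (4), $h$ has drift $g-L$ in the second system. By (13), it has drift at least $g-L$ in the first, since only transitions that do not increase $h$ were removed. So $h(\text{first})-h(\text{second})$ is a submartingale.

This difference is $O((1+L)^2)$, and it vanishes once the second system has emptied. By the moment bounds in Proposition 1, its mean tends to zero. Therefore $h(x,j)\le h(y,j)$. Since $Jx\prec x+e_i$, condition (5) holds, and Lemma 4 completes the proof. ∎

## References

[1] I. Dimitriou, Analysis of the symmetric join the shortest orbit queue, arXiv:2005.02683 (2020).

[2] I. Dimitriou, The generalized join the shortest orbit queue system: stability, exact tail asymptotics and stationary approximations, arXiv:2104.08037 (2021).

[3] W. Winston, Optimality of the shortest line discipline, *J. Appl. Probab.* 14 (1977).

[4] R. R. Weber, On the optimal assignment of customers to parallel servers, *J. Appl. Probab.* 15 (1978).

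[5] A. Ephremides, P. Varaiya, J. Walrand, A simple dynamic routing problem, *IEEE Trans. Automat. Control* 25 (1980).

[6] R. Menich, R. F. Serfozo, Optimality of routing and servicing in dependent parallel processing systems, *Queueing Syst.* 9 (1991).

[7] W. Whitt, Deciding which queue to join: some counterexamples, *Oper. Res.* 34 (1986).

[8] A. Hordijk, G. Koole, On the shortest queue policy for the tandem parallel queue, *Probab. Engrg. Inform. Sci.* 6 (1992).

[9] H.-M. Liang, V. G. Kulkarni, Monotonicity properties of single-server retrial queues, *Stochastic Models* 9 (1993).

[10] H.-M. Liang, V. G. Kulkarni, Optimal routing control in retrial queues, in *Applied Probability and Stochastic Processes*, Kluwer (1999).

[11] A. Pacheco, Second-order properties of the loss probability in M/M/s/s+c systems, *Queueing Syst.* 15 (1994).

[12] A. W. Marshall, I. Olkin, B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer (2011).

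[13] T. Kamae, U. Krengel, G. L. O'Brien, Stochastic inequalities on partially ordered spaces, *Ann. Probab.* 5 (1977).

[14] G. M. Koole, *Stochastic Scheduling and Dynamic Programming*, CWI Tracts, Amsterdam (1995).
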